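# SHARP LIMITS FOR MEASURING MODEL SELECTION UNCERTAINTY WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* The LogP measure is the logarithm of the probability that a selected model is wrong. We determine how accurately it can be estimated from $n$ independent centered Gaussian observations with unknown covariance, for an arbitrary selection procedure and any number of covariates. Suppose that the procedure is applied to $m$ observations, that $m/n\to\rho$, and that $|\mathrm{LogP}|$ diverges but is $o(n)$. If $\rho<1$, subsampling after a random rotation, with enough resamples, determines LogP up to the factor $1/(1-\rho)$. No estimator attains a smaller factor in the worst case, even for the lasso. Thus, uniformly consistent estimation is possible exactly when $\rho=0$, and no finite factor is attainable when $m=n$. The same resamples give a nested model confidence set whose error bound depends on its width, and not on the number of covariates, provided that each covariate is classified correctly at least half of the time. The main tool is a dimension-free reverse hypercontractive inequality for subsampling a rotated Gaussian matrix.

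*Key words and phrases:* LogP, minimax lower bound, nested model confidence set, reverse hypercontractivity, stability selection, subsampling.

## 1. Introduction

A selected model is usually reported with no indication of how often the selection goes wrong. Model confidence sets address this by listing plausible alternatives; see Hansen, Lunde and Nason (2011), Ferrari and Yang (2015), and Li et al. (2019). Liu, Li and Jiang (2021) proposed a numerical summary, LogP, which is the logarithm of the probability of missing the optimal model $M_{\rm opt}$. Li and Jiang (2024) developed this measure, together with a nested model confidence set (NMCS), for shrinkage selection in high dimensions.

Their theory leaves a basic question open. Their consistency theorem for LogP assumes that the log error probability is asymptotically unchanged when the parameters are replaced by estimates. They support this assumption for the lasso under the irrepresentable condition, with signals much larger than the penalty level. In practice, however, screening, a nonconvex penalty, and cross-validation may all be combined, and nobody knows the error probability of the resulting procedure. How much can the data reveal about it?

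Classical results do not answer this. Leeb and Pötscher (2006) showed that post-selection distributions cannot be estimated uniformly consistently, but that does not exclude accuracy on a logarithmic scale. Subsampling (Politis and Romano (1994)) controls absolute errors, which says little about the logarithm of a small probability. Results on relative errors, such as Hall (1990), concern regular statistics of fixed dimension. The theory of stability selection (Meinshausen and Bühlmann (2010); Shah and Samworth (2013)) shows that an unlikely event is seldom frequent among subsamples. Here we need the converse, namely that an error cannot be much rarer among the resamples than it is in the population.

We give a sharp answer for Gaussian data. From $n$ observations, the LogP of any procedure at sample size $m<n$ can be determined up to the factor

$$\frac{n}{n-m},$$

and no better in the worst case. This is an asymptotic statement, with $1\ll|\mathrm{LogP}|\ll n$ and $m/n$ converging to a limit below one. It places no condition on the dimension, sparsity, covariance matrix, or form of the procedure. The estimator attaining the factor only reruns the procedure on rotated subsamples.

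Random rotations are familiar from rotation tests (Langsrud (2005)) and Wishart thinning (Dharamshi et al. (2025)). The new ingredient is a lower-tail inequality for the resulting frequencies. Its prototype is the reverse hypercontractive inequality of Borell (1982); see also Mossel et al. (2006) and Mossel, Oleszkiewicz and Sen (2013). Those inequalities rely on fresh noise, which a statistician cannot generate when the covariance is unknown. A rotated subsample stays in the row span of the data, so in high dimensions its conditional law is singular with respect to the population law. The closest result of this kind that we know is the theorem of Klartag and Regev (2011) on sampling a subset of a sphere by a random subspace. It corresponds to subsamples of a single row, whereas we allow a fixed fraction of the rows.

Section 2 describes the measures, and Section 3 states their properties. Section 4 examines the scope of the assumptions, and Section 5 concludes. All proofs are given in the Supplementary Material that follows.

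## 2. Methods

### 2.1. Rotated subsamples

Let $Z=(X,y)$ be the $n\times(p+1)$ data matrix, and write $Z_{[m]}$ for its first $m$ rows. A *selector* $\hat M$ is any measurable, possibly randomized, map from $m\times(p+1)$ matrices to subsets of $\{1,\dots,p\}$. All screening and tuning are part of this map. The target $M_{\rm opt}$ is a nonrandom subset, such as the support of the regression of $y$ on $X$. Define

$$L=-\mathrm{LogP}=-\log \mathrm P\{\hat M(Z_{[m]})\ne M_{\rm opt}\}. \tag{2.1}$$

If the rows of $Z$ are independent $N(0,\Sigma)$ vectors and $O$ is orthogonal, then $OZ$ has the law of $Z$. Each resample below is therefore distributed as a genuine sample of size $m$, whatever $\Sigma$ may be.

**Algorithm 1: Rotated subsampling.**

1. Draw $O_1,\dots,O_B$ independently and uniformly from the $n\times n$ orthogonal matrices.
2. Compute $\hat M_b^*=\hat M\{(O_bZ)_{[m]}\}$, for $b=1,\dots,B$.
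3. Let $\tilde M$ be a most frequent model among these, and let $N=\#\{b:\hat M_b^*\ne\tilde M\}$.

### 2.2. The two measures

We estimate $L$ by

$$\hat L=\log\frac{B+1}{N+1}. \tag{2.2}$$

The quantity $L$ also controls the error of $\tilde M$, which uses all $n$ observations. If $\tilde M$ is wrong, then at least half of the resampled models are wrong. Hence $\mathrm P(\tilde M\ne M_{\rm opt})\le2e^{-L}$.

The lower and upper bound models of the NMCS, and its width, are

$$\hat M_{\rm L}=\bigcap_{b=1}^B\hat M_b^*,\qquad \hat M_{\rm U}=\bigcup_{b=1}^B\hat M_b^*,\qquad W=|\hat M_{\rm U}|-|\hat M_{\rm L}|. \tag{2.3}$$

Intersecting resampled supports is due to Bach (2008). Kuchibhotla, Balakrishnan and Wasserman (2024) use hulls of estimates from disjoint batches, under a median-bias condition.

## 3. Theoretical Properties

We use two assumptions.

A1. The rows of $Z$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is arbitrary and unknown.

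A2. For each $j$, the probability that $j$ belongs to exactly one of $\hat M(Z_{[m]})$ and $M_{\rm opt}$ is at most $1/2$.

Assumption A2 holds automatically when $L\ge\log2$. It is much weaker than selection consistency, because it allows the selected model to be wrong with probability one. Some such condition is needed, since resampling cannot expose a selector that always returns the same wrong model.

### 3.1. Accuracy of the LogP estimator

**Theorem 1.** *Fix $\rho,\alpha\in(0,1)$ and $K>1/(1-\rho)$. There are $c,C>0$, depending only on $\rho,\alpha,K$, such that under A1 and A2, whenever $m\le\rho n$ and $\log(B+1)\le cn$,*

$$\mathrm P\{\min(L,\log B)-C\le\hat L\le KL+C\}\ge1-\alpha. \tag{3.1}$$

The constants do not depend on $p$, $\Sigma$, or the selector. The first inequality in (3.1) is elementary. The second says that $(\hat L-C)/K$ is a lower confidence bound for $L$, so stability across the resamples certifies a small error probability. The next result is an immediate consequence.

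**Corollary 1.** *Assume A1, $m/n\to\rho\in[0,1)$, $L\to\infty$, and $L\le\log B=o(n)$. Then, for any sequence of dimensions, covariance matrices, and selectors,*

$$1-o_{\rm P}(1)\le\frac{\hat L}{L}\le\frac1{1-\rho}+o_{\rm P}(1). \tag{3.2}$$

For example, half-samples determine LogP within a factor of two. When $m=o(n)$, (3.2) is the ratio consistency sought by Li and Jiang (2024), now for every selector, but at sample size $m$.

### 3.2. Optimality of the factor

The loss in (3.2) is unavoidable, even for an estimator that knows the form of the selector.

**Theorem 2.** *Let $m\le n$, $m/n\to\rho\in(0,1]$, and $1\le K<1/(1-\rho)$, where $1/0=\infty$. Let $\ell_n\to\infty$ with $\ell_n=o(n)$. There are marginal screening rules and finite families $\mathcal S_n$ of covariance matrices, on which $L\asymp\ell_n$, such that under A1 every sequence of possibly randomized statistics $T_n$ satisfies*

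$$\limsup_{n\to\infty}\ \min_{\Sigma\in\mathcal S_n}\mathrm P_\Sigma(L\le T_n\le KL)\le\frac12. \tag{3.3}$$

*For some such sequence $\ell_n$, the same holds for the lasso with a deterministic penalty, independent standard normal covariates, and known error variance.*

Rescaling $T_n$ shows that (3.3) applies to every interval whose endpoints have ratio $K$. Hence $1/(1-\rho)$ is the exact minimax factor.

The obstruction is that one weaker signal can hide among many stronger ones and still dominate the error probability. The signals in this construction are of the same order as the penalty level. They therefore fall outside Propositions 2 and 3 of Li and Jiang (2024).

### 3.3. Coverage of the NMCS

**Theorem 3.** *Fix $\rho\in(0,1)$ and $0<\kappa<(1-\rho)/\rho$. There are $c,C>0$, depending only on $\rho,\kappa$, such that under A1 and A2, for all $m\le\rho n$, $B\ge1$, and $w\ge0$,*

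$$\mathrm P\big(W\le w,\ \text{and }\hat M_{\rm L}\subseteq M_{\rm opt}\subseteq\hat M_{\rm U}\text{ fails}\big)\le C(w+1)(B^{-\kappa}+e^{-cn}). \tag{3.4}$$

Fix $w$, and report (2.3) if $W\le w$ and the set of all models otherwise. The noncoverage probability of this rule is at most the right side of (3.4). Its multiplicity factor is $w+1$, however large $p$ is. Unlike Theorem 1 of Li and Jiang (2024), the bound does not involve $\mathrm P(\hat M\ne M_{\rm opt})$. When the selector is accurate, the set is also small, since it equals $\{M_{\rm opt}\}$ with probability at least $1-Be^{-L}$.

### 3.4. The underlying inequality

Let $Y$ be an $n\times d$ matrix of independent standard normal variables. For measurable $g:\mathbb R^{m\times d}\to[0,1]$, put

$$g_n(Y)=\int g\{(OY)_{[m]}\}\,dO,$$

where $dO$ is the uniform law on the orthogonal matrices. Write $\mathrm Eg=\mathrm Eg(Y_{[m]})$.

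**Theorem 4.** *Fix $\rho\in(0,1)$ and $r,\kappa>0$ with $r+\rho\kappa<1-\rho$. There are $c,C>0$, depending only on $\rho,r,\kappa$, with the following property. For every $d$, every $m\le\rho n$, and all $a,b\ge1$ with $a+b\le cn$,*

$$\mathrm Eg\ge e^{-a}\quad\Longrightarrow\quad\mathrm P\left\{g_n(Y)<\exp\left(-\frac ar-\frac b\kappa-C\right)\right\}\le e^{-b}. \tag{3.5}$$

The proof adds one row at a time and tracks an $L^r$ norm with a decreasing exponent, following the method of Gross (1975). That method gives the sharp constant if replacing a row changes the function only slightly. Rotation invariance lets us show that the large changes are negligible. A separate isoperimetric argument carries the exponent across zero.

## 4. Scope of the Assumptions

### 4.1. Ordinary subsampling and other distributions

The rotation cannot be omitted. Let $m\asymp n$, and consider a selector that errs exactly when one of its rows falls in a set of probability $\delta/m$, where $\delta\to0$. Then $L\sim\log(1/\delta)$. With probability tending to one, all $n$ rows avoid this set. Ordinary subsampling then reports $\hat L=\log(B+1)$, however large $B$ is.

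The example also excludes a distribution-free result. For any fixed $t>1$, contamination rates $\delta/m$ and $\delta^t/m$ give asymptotically indistinguishable samples, while their values of $L$ have limiting ratio $t$.

The range $a\le cn$ in Theorem 4 has the right order. Let $g$ indicate that the first column has squared norm above $2n$. Then $-\log\mathrm Eg\asymp n$, but $g_n=0$ with probability tending to one.

### 4.2. Fixed designs and additive models

An easier version applies to $y\sim N(\mu,\sigma^2I)$, with $\mu$ arbitrary and $\sigma$ known. Use the resamples $y^*=y+\tau\sigma\xi$, with $\xi\sim N(0,I)$, and put $\rho=1/(1+\tau^2)$. For $r,\kappa>0$ with $\rho(1+\kappa)\le1-r$, Borell's inequality states that

$$\|\mathrm E\{g(y^*)\mid y\}\|_{-\kappa}\ge\|g(y^*)\|_r,$$

where $\|u\|_r=(\mathrm Eu^r)^{1/r}$. Markov's inequality then gives (3.5). The proofs of Theorems 1 and 3 carry over, with $L$ and A2 referring to the error variance $(1+\tau^2)\sigma^2$.

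## 5. Conclusion

For Gaussian data, the worst-case precision with which LogP can be measured is governed by the fraction $m/n$ of the sample that the selector uses. Within the range $1\ll|\mathrm{LogP}|\ll n$, the number of covariates and the complexity of the selector impose no further cost.

Three limitations remain. We have not computed the constants, so Theorems 1 and 3 do not yet give numerically calibrated confidence levels. Estimating a large $L$ by (2.2) takes about $e^L$ reruns. Finally, binary and count responses need another resampling scheme, and their sharp factor is open.

## Supplementary Material

### S1. Preliminaries

All constants are independent of $d$. A function is *on level $k$* if it is defined on $k\times d$ matrices, which carry the standard Gaussian law. It is *invariant* if $u(OX)=u(X)$ for every orthogonal $O$. For $u$ on level $k$ and $l\ge k$, define the invariant function

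$$u_l(Y)=\int u\{(OY)_{[k]}\}\,dO$$

on level $l$. This operation is linear and monotone, preserves means and bounds, and satisfies $(u_l)_{l'}=u_{l'}$.

Let $u$ be invariant on level $k$, and let $Y$ have $k+1$ rows. Let $Y_{-I}$ be $Y$ with a uniformly chosen row $I$ deleted, and put $Au(Y)=\mathrm E\{u(Y_{-I})\mid Y\}$. Since $u_{k+1}$ is the rotation average of $Au$, Jensen's inequality gives

$$\mathrm E\phi(u_{k+1})\ge\mathrm E\phi(Au)\quad\text{for concave }\phi. \tag{S.1}$$

A subscript 1 on $\mathrm E$, $\mathrm{Var}$, $\mathrm{Ent}$, or $\nabla$ refers to the first row, with the others held fixed. For invariant $f,h$, define

$$\mathcal E(f,h)=\mathrm E\,\mathrm{Cov}\{f(Y_{-I}),h(Y_{-I})\mid Y\}=\frac{k}{k+1}\langle f,h-\mathrm E_1h\rangle, \tag{S.2}$$

and $\mathcal E(f)=\mathcal E(f,f)$. The second equality holds because deleting two different rows gives, up to row permutations, a pair $(X,X')$ in which $X'$ is $X$ with its first row resampled.

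We use the following standard Gaussian facts (Janson (1997); Bakry, Gentil and Ledoux (2014); Pisier (1986)).

- **Hermite expansion.** Write $f=\sum_jf^{(j)}$, by degree. The Ornstein–Uhlenbeck semigroup $P_s$ and the operator $\mathcal N=x\cdot\nabla-\Delta$ multiply $f^{(j)}$ by $e^{-sj}$ and $j$, respectively. We have $\mathrm E\langle\nabla h,\nabla w\rangle=\mathrm E(w\,\mathcal Nh)$, $\mathrm E\|\nabla^2h\|_{\rm HS}^2\le\|\mathcal Nh\|_2^2$, and $|\nabla P_sf|\le e^{-s}P_s|\nabla f|$. Conditional expectation given an orthogonal projection $\Pi$ of the variables acts on degree $j$ as $\Pi^{\otimes j}$.
- **Poincaré inequalities.** $\mathrm{Var}\,F\le\mathrm E|\nabla F|^2$. For independent standard Gaussian $\xi,\xi'$, also $\mathrm E\{F(\xi)-F(\xi')\}^4\le C\,\mathrm E|\nabla F|^4$.
- **Entropy.** The quantity $\mathrm{Ent}\,F=\mathrm E\{F\log(F/\mathrm EF)\}$ is at most the sum of its expected rowwise entropies. It equals $\int_0^\infty\mathrm E(|\nabla P_tF|^2/P_tF)\,dt$.
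- **Isoperimetry.** A set of probability $z$ has Gaussian perimeter at least $c\,\iota(z)$, where $\iota(z)=\bar z\sqrt{\log(1/\bar z)}$ and $\bar z=\min(z,1-z)$.

The semigroup commutes with rotations and with $\mathrm E_1$. It therefore preserves invariance, does not increase $\mathcal E$, and satisfies $\mathcal E(f,P_{2s}f)=\mathcal E(P_sf)$.

### S2. Two consequences of invariance

**Lemma 1.** *For invariant, square-integrable $f$ on level $k$,*

$$\sum_j\min(j,k)\|f^{(j)}\|_2^2\le Ck\,\mathcal E(f).$$

*Proof.* For a unit vector $\theta\in\mathbb R^k$, let $\Pi_\theta=I_k-\theta\theta^T$. Let $T$ be conditional expectation given $\Pi_\theta X$, averaged over uniform $\theta$. This operator is positive and self-adjoint. By invariance, $\langle f,Tf\rangle=\langle f,\mathrm E_1f\rangle$.

On degree $j$, the norm of $T^\ell$ is at most $\mathrm E\|M\|_{\rm op}^j$, where $M=\Pi_{\theta_1}\cdots\Pi_{\theta_\ell}$ has independent factors. Let $t$ be one coordinate of $\theta$. Since $\mathrm E(kt^2)=1$ and $\mathrm E(kt^2)^2\le3$, the Paley–Zygmund inequality gives $\mathrm P(kt^2\ge1/2)\ge1/12$. Hence $\mathrm E(1-t^2)^{k/2}\le c_0$, for a universal $c_0<1$.

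By isotropy, $\mathrm E|Mv|^k\le c_0^\ell$ for each unit vector $v$. A $1/2$-net with at most $5^k$ points now gives

$$\mathrm E\|M\|_{\rm op}^k\le10^kc_0^\ell\le2^{-k}\qquad\text{for }\ell=\lceil Ck\rceil.$$

Jensen's inequality and $\|M\|_{\rm op}\le1$ yield $\mathrm E\|M\|_{\rm op}^j\le2^{-\min(j,k)}$. Thus the norm of $T$ on degree $j$ is at most $1-c\min(j,k)/k$. Now apply (S.2). ∎

**Lemma 2.** *Let $f>0$ be invariant on level $k$, bounded above and away from zero, with $\|f\|_2=1$. Let $h=P_sf$ with $s>0$, and suppose that $\|\mathcal Nh\|_2\le\omega k$, where $\omega\le1$. Then*

$$\mathrm E\{\sqrt{h(X)}-\sqrt{h(X')}\}^4\le C\omega^2, \tag{S.3}$$

$$\mathrm{Ent}(h^2)\le2(k+1)\mathcal E(h)+Ck\omega^{3/2}. \tag{S.4}$$

*Proof.* Put $J=\mathrm E(|\nabla h|^4/h^2)$, which is finite. We integrate by parts against $w=|\nabla h|^2/h$, a device related to that of Lions and Villani (1995). This gives

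$$J=2\,\mathrm E\frac{\nabla^2h(\nabla h,\nabla h)}h-\mathrm E\frac{|\nabla h|^2\,\mathcal Nh}h\le3\sqrt J\,\|\mathcal Nh\|_2.$$

Thus $J\le9\omega^2k^2$. Invariance gives $\nabla h(OX)=O\nabla h(X)$. Also, $\mathrm E_\theta|\theta^TG|^4\le3\|G\|_{\rm HS}^4/k^2$ for every matrix $G$. Consequently, $J_1=\mathrm E_1(|\nabla_1h|^4/h^2)$ satisfies

$$\mathrm EJ_1\le27\omega^2. \tag{S.5}$$

The fourth-moment Poincaré inequality, applied to $\sqrt h$ in the first row, proves (S.3).

For (S.4), fix the other rows. Put

$$a^2=\mathrm E_1h^2,\qquad v=\mathrm E_1(h-a)^2=2a(a-\mathrm E_1h).$$

Let $F_t$ be the first-row semigroup applied to $h^2$. The derivative of $\mathrm E_1\sqrt{F_t}$ is $\frac14\mathrm E_1(|\nabla_1F_t|^2F_t^{-3/2})$. Together with the integral formula for entropy, this gives

$$\mathrm{Ent}_1(h^2)-2v=\int_0^\infty\mathrm E_1\left\{\frac{|\nabla_1F_t|^2}{F_t^{3/2}}\big(\sqrt{F_t}-a\big)\right\}dt.$$

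Since $\mathrm E_1\sqrt{F_t}$ increases, $\mathrm E_1(\sqrt{F_t}-a)^2\le v$. The gradient bound and Hölder's inequality give $\mathrm E_1(|\nabla_1F_t|^4/F_t^3)\le16e^{-4t}J_1$. By Cauchy–Schwarz,

$$\mathrm{Ent}_1(h^2)\le2v+2\sqrt{J_1v}.$$

The Poincaré inequality gives $\mathrm{Var}_1h\le a\sqrt{J_1}$. Also, $0\le a-\mathrm E_1h\le(\mathrm{Var}_1h)/a$. Hence $v\le\mathrm{Var}_1h+J_1$. By (S.5), $\mathrm E\,\mathrm{Var}_1h\le C\omega$, and so

$$\mathrm E\,\mathrm{Ent}_1(h^2)\le2\,\mathrm E\,\mathrm{Var}_1h+C\omega^{3/2}.$$

Summing over the $k$ rows and using (S.2) proves (S.4). ∎

### S3. Adding one row

**Lemma 3.** *Let $R$ be a compact subset of $(-\infty,1)\setminus\{0\}$. Let $u>0$ be invariant on level $k$, with $\sup u/\inf u\le e^\Lambda$ and $\Lambda\ge1$. Put $\lambda=\Lambda/k$. For $r\in R$ and $r^*=r+(1-r)/(k+1)$,*

$$\log\|u_{k+1}\|_r\ge\log\|u\|_{r^*}-o(\lambda)$$

*as $\lambda\to0$, uniformly in $d$, $k$, $u$, and $r\in R$.*

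*Proof.* Constants may depend on $R$. Note that $1/k\le\lambda$.

*Step 1: Reduction.* Scale $u$ so that $\mathrm Eu^r=1$. Put $f=u^{r/2}$ and $H=\mathrm{Ent}(f^2)$, so that $H\le C\Lambda$. The function $t\mapsto\log\|u\|_t$ has derivative $H/r^2$ at $r$, and its second derivative is $O(\Lambda^2)$ on $[r,r^*]$. Therefore,

$$\log\|u\|_{r^*}\le\frac{(1-r)H}{r^2k}+O(\lambda^2).$$

Define

$$\bar f=(Au)^{r/2},\qquad D=f(Y_{-I})-\bar f,\qquad\chi(x)=x^{2/r}-1-\frac{x^2-1}r.$$

Averaging over $I$ shows that

$$G:=\mathrm E\big[\bar f^2\chi\{f(Y_{-I})/\bar f\}\big]=\frac{\mathrm E\bar f^2-1}r.$$

Apply (S.1) with $\phi(t)=t^r/r$. It gives $\log\|u_{k+1}\|_r\ge r^{-1}\log(1+rG)$. The right side increases with $G$ and equals $G+O(G^2)$ near zero. It thus suffices to prove

$$G\ge\frac{(1-r)H}{r^2k}-o(\lambda). \tag{S.6}$$

We may assume $G\le C\lambda$, since otherwise (S.6) is immediate.

The function $\chi$ is positive for $x\ne1$, by strict convexity of $t^{1/r}$. It satisfies $\chi(1)=\chi'(1)=0$ and $\chi''(1)=4(1-r)/r^2$. Its behavior at zero and infinity then shows that $\chi(x)\ge c(x-1)^2$ for all $x>0$. Hence

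$$\mathcal E(f)\le\mathrm ED^2\le C\lambda. \tag{S.7}$$

*Step 2: Choosing a smoothing scale.* Let

$$\beta(s)=\sum_j\min\{s\min(j,k),1\}^2\|f^{(j)}\|_2^2.$$

By Lemma 1 and (S.7),

$$\int_0^\infty\frac{\beta(s)}{s^2}\,ds=2\sum_j\min(j,k)\|f^{(j)}\|_2^2\le C\Lambda.$$

Thus some $s\in[\lambda^{1/4}/\Lambda,\,1/\Lambda]$ satisfies $\beta:=\beta(s)\le Cs\Lambda/\log(1/\lambda)$. Put

$$h=P_sf,\qquad\tilde h=P_{2s}f,\qquad\omega=\frac{\sqrt\beta}{sk}.$$

Since $sk\ge\lambda^{-3/4}\ge1$, the Hermite expansion shows that $h$ and $\tilde h$ are within $2\sqrt\beta$ of $f$ in $L^2$. It also shows that $\|\mathcal Nh\|_2$ and $\|\mathcal N\tilde h\|_2$ are at most $\omega k$. Moreover,

$$\beta=o(1),\qquad\omega\le\lambda^{3/4},\qquad\omega\sqrt\beta=o(\lambda). \tag{S.8}$$

*Step 3: Smoothing loses little entropy.* Let $\Psi_a(x)=x^2\log(x^2/a^2)-x^2+a^2$. Then $\mathrm{Ent}(f^2)=\min_a\mathrm E\Psi_a(f)$, with the minimum at $a=\|f\|_2$. Writing $t=\log(x^2/a^2)$, we have, for $x\ne a$,

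$$\left|\frac d{dx}\sqrt{\Psi_a(x)}\right|^2=\frac{t^2}{t-1+e^{-t}}\le2+\max(t,0).$$

Take $a=\|h\|_2$. All of $f$, $h$, and $a$ lie between $\inf f$ and $\sup f$, so

$$\sqrt H\le\sqrt{\mathrm{Ent}(h^2)}+C\sqrt{\Lambda\beta}.$$

Thus $H\le\mathrm{Ent}(h^2)+o(\Lambda)$. By (S.4), (S.7), and (S.8),

$$H/k\le2\mathcal E(h)+o(\lambda). \tag{S.9}$$

*Step 4: Large changes are negligible.* Put

$$\eta=\lambda^{1/8},\qquad F=\{|D|>\eta\bar f\},\qquad\tilde D=\tilde h(Y_{-I})-A\tilde h.$$

On $F$, we have $f(Y_{-I})\le2|D|/\eta$. Therefore,

$$\|\tilde h(Y_{-I})1_F\|_2\le C\sqrt\lambda/\eta+2\sqrt\beta.$$

Let $I'$ be an independent copy of $I$, and put $\zeta=\tilde h(Y_{-I})^{1/2}-\tilde h(Y_{-I'})^{1/2}$. Then

$$\{\tilde h(Y_{-I})-\tilde h(Y_{-I'})\}^2\le8\zeta^2\tilde h(Y_{-I})+2\zeta^4.$$

By (S.3), $\mathrm E\zeta^4\le C\omega^2$. Jensen's inequality over $I'$, Cauchy–Schwarz, and (S.8) give

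$$\mathrm E(\tilde D^21_F)\le C\omega\big(\sqrt\lambda/\eta+\sqrt\beta+\omega\big)=o(\lambda).$$

Because $\tilde D$ is centered given $Y$, we have $\mathrm E(D\tilde D)=\mathcal E(f,\tilde h)=\mathcal E(h)$. Also, $\mathrm E\tilde D^2=\mathcal E(\tilde h)\le\mathcal E(h)$. Splitting the expectation over $F$ and $F^c$ yields

$$\mathcal E(h)\le\tfrac12\mathrm E(D^21_{F^c})+\tfrac12\mathcal E(h)+\|D\|_2\|\tilde D1_F\|_2.$$

Hence $\mathcal E(h)\le\mathrm E(D^21_{F^c})+o(\lambda)$.

Finally, expanding $\chi$ on $F^c$ gives

$$G\ge\left\{\frac{2(1-r)}{r^2}-C\eta\right\}\mathrm E(D^21_{F^c}).$$

With (S.7) and (S.9), this proves (S.6). ∎

We record the iterated form. Suppose that $\rho n\le k\le l\le n$, that $(1-r_i)/i$ is constant for $k\le i\le l$, and that all $r_i$ lie in $R$. Then, as $\Lambda/n\to0$,

$$\log\|u_l\|_{r_l}\ge\log\|u\|_{r_k}-o(\Lambda). \tag{S.10}$$

### S4. Crossing the exponent zero

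**Lemma 4.** *For each $\eta\in(0,1)$, there is $Q=Q(\eta)\ge2$ with the following property. Let $k+\eta n\le l\le n$ and $1\le a\le n/Q$. If $u$ is invariant on level $k$, $0\le u\le1$, and $\mathrm Eu\ge e^{-a}$, then*

$$\mathrm P(u_l<e^{-Qa})\le e^{-a}.$$

*Proof.* Put

$$\theta=\frac{Qa}n\le1,\qquad t_i=(1+\theta)^{i-k},\qquad\phi(x)=\frac x{1+x},\qquad z_i=\mathrm E\phi(t_iu_i).$$

Then $z_k\ge e^{-a}/2$. Fix $k\le i<l$, and let $\psi=\phi(t_{i+1}u_i)$ and $z=\mathrm E\psi$. Direct calculation gives

$$z-z_i\ge\frac\theta2\,\mathrm E\psi(1-\psi).$$

The gap at $x$ between $\phi$ and its tangent at $x'$ equals $(1+x)\{\phi(x)-\phi(x')\}^2$. Taking $x'=t_{i+1}Au_i$ and using (S.1), we obtain $z_{i+1}-z\ge\mathcal E(\psi)$.

Let $h=P_{1/i}\psi$. Lemma 1 gives

$$\mathrm E|\nabla h|^2\le Cn\,\mathcal E(\psi),\qquad\mathrm Eh(1-h)\le\mathrm E\psi(1-\psi)+C\mathcal E(\psi).$$

Hence $z\in[z_i,z_{i+1}]$, and

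$$z_{i+1}-z_i\ge c\,\mathrm E\{\theta h(1-h)+|\nabla h|^2/n\}. \tag{S.11}$$

If $\mathrm Eh(1-h)\ge\bar z/16$, the right side is at least $c\theta\bar z$. Otherwise, for $t\in[1/4,3/4]$, the bound $|h-1_{\{h>t\}}|\le4h(1-h)$ gives $|\mathrm P(h>t)-z|\le\bar z/4$. The coarea formula and isoperimetry then imply

$$\mathrm E\big(|\nabla h|1_{\{1/4<h<3/4\}}\big)\ge c\,\iota(z).$$

In this case, apply the arithmetic–geometric mean inequality inside (S.11). The two cases together give

$$z_{i+1}-z_i\ge c_1\min\{\theta\bar z,\ \sqrt{\theta/n}\,\iota(z)\},$$

for a universal $c_1\in(0,1/2]$.

Suppose that $z_l<1-e^{-a}/2$. At every step, $\log(1/\bar z)\le2a\le n\theta$, so the second term attains the minimum. Thus $[z_i,z_{i+1}]$ contains an interval that includes $z$ and has length $c_1\sqrt{\theta/n}\,\iota(z)\le\bar z/2$. On this interval, $\iota\le C\iota(z)$. Summing over the steps gives

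$$c\eta\sqrt{Qa}\le\int_{z_k}^{z_l}\frac{dt}{\iota(t)}\le4\sqrt{2a}.$$

This is impossible for sufficiently large $Q$. Therefore $\mathrm P(t_lu_l<1)\le2(1-z_l)\le e^{-a}$. Since $t_l\le e^{Qa}$, the lemma follows. ∎

### S5. Proof of Theorem 4

Regarding $g$ as a function of more rows does not change $g_n$, so we may take $m=\lceil\rho n\rceil$. Choose $r'\in(r,1)$, $\kappa'>\kappa$, and $\eta>0$ such that

$$\frac\rho{1-r'}+\eta<\frac1{1+\kappa'}. \tag{S.12}$$

Let $Q=Q(\eta)$. For small fixed $\epsilon,\xi>0$, put

$$S=a+b,\qquad T=a/r'+2\epsilon S,\qquad T'=b/\kappa'+2\epsilon S.$$

We choose $\epsilon$ and $\xi<r'/2$, independently of $a$ and $b$, so that

$$T+T'+2Q\xi T\le a/r+b/\kappa. \tag{S.13}$$

We may assume that $S$ exceeds any fixed constant, by increasing $a$ and adjusting $c,C$. Taking $c$ small makes $S/n$ small and $n$ large.

*Positive exponents.* Apply (S.10) to $u=g_m+e^{-T}/2$, with $1-r_i=(1-r')i/m$. Stop at the last level $k$ with $r_k\ge\xi$. Then $r_k\le2\xi$ and $k\le m/(1-r')$. Since $\mathrm Eu^{r'}\ge\mathrm Eg\ge e^{-a}$,

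$$\log\|u_k\|_{2\xi}\ge-a/r'-\epsilon S=-T+\epsilon S.$$

For the invariant event $F=\{u_k>e^{-T}\}$, it follows that

$$e^{-2\xi T+2\xi\epsilon S}\le\mathrm Eu_k^{2\xi}\le e^{-2\xi T}+2\mathrm P(F).$$

Because $S$ is large, $\mathrm P(F)\ge e^{-2\xi T}$. Also, $g_k\ge\frac12e^{-T}1_F$.

*Crossing zero.* Let $l=k+\lceil\eta n\rceil$. By (S.12), $l\le n/(1+\kappa')$. Apply Lemma 4 to $1_F$, with $2\xi T$ in place of $a$. It gives an invariant event $F'$ on level $l$ such that

$$\mathrm P(F'^c)\le e^{-2\xi T},\qquad g_l\ge\tfrac12e^{-T-2Q\xi T}1_{F'}. \tag{S.14}$$

*Negative exponents.* Let $v=1_{F'}+e^{-T'}/2$. Both $T$ and $T'$ are of order $S$, so there is a fixed $\xi'>0$ with $\xi'(T'+\log2)\le2\xi T$. Then $\mathrm Ev^{-\xi'}\le2$, and hence $\log\|v\|_{-\xi'}\ge-\epsilon S$ for large $S$.

Apply (S.10) from level $l$ to level $n$, with $1-r_i=(1+\xi')i/l$. These exponents stay in a fixed compact subset of $(-\infty,0)$, and $r_n\le-\kappa'$. Thus $\log\|v_n\|_{-\kappa'}\ge-2\epsilon S$. Markov's inequality gives

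$$\mathrm P(v_n\le e^{-T'})\le e^{-\kappa'T'+2\kappa'\epsilon S}=e^{-b}.$$

Outside this event, $(1_{F'})_n\ge e^{-T'}/2$. By (S.13) and (S.14), we then have $g_n\ge\frac14\exp(-a/r-b/\kappa)$. ∎

### S6. Proofs of Theorems 1 and 3

Write $Z=Y\Sigma^{1/2}$, with $Y$ standard Gaussian. For a fixed class $\mathcal M$ of models, put

$$g(X)=\mathrm P\{\hat M(X\Sigma^{1/2})\notin\mathcal M\mid X\}.$$

Given $Y$, the number of resampled models outside $\mathcal M$ is binomial with parameters $B$ and $g_n(Y)$.

We also use a merging fact. Finitely many disjoint classes, each selected with probability at most $1/2$, can be merged into at most three classes with that property. Indeed, among four or more classes, the two least likely have total probability at most $1/2$.

*Proof of Theorem 1.* The count $N$ is at most the number of resampled models different from $M_{\rm opt}$. Hence $\mathrm Ee^{-\hat L}\le(B+1)^{-1}+e^{-L}$. By Markov's inequality, with probability at least $1-\alpha/2$,

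$$\hat L\ge\min(L,\log B)-\log(4/\alpha).$$

The other inequality is immediate if $L>\log(B+1)$, so suppose otherwise. By A2, each wrong model is selected with probability at most $1/2$. Merge the wrong models into at most three classes, and add the class $\{M_{\rm opt}\}$. For each class, $\mathrm Eg\ge e^{-L-1}$.

Apply Theorem 4 with $a=L+1$, $b=\log(16/\alpha)$, $r=1/K$, and a sufficiently small $\kappa$. Its condition on $a+b$ holds for small $c$, because $\log2\le\log(B+1)\le cn$. With probability at least $1-\alpha/4$, every class then satisfies $g_n\ge e^{-KL-C}$.

Let $N_{\mathcal M}$ count the resampled models outside $\mathcal M$. The binomial law gives

$$\mathrm E\left\{\frac{(B+1)g_n}{N_{\mathcal M}+1}\,\Big|\,Y\right\}\le1.$$

With probability at least $1-\alpha/4$, this ratio is at most $16/\alpha$ for every class. Since $\tilde M$ belongs to one of the classes, $N\ge\min_{\mathcal M}N_{\mathcal M}$. Thus $\hat L\le KL+C+\log(16/\alpha)$, with probability at least $1-\alpha/2$. ∎

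*Proof of Theorem 3.* Let $\mathcal M$ be selected with probability at most $1/2$. Apply Theorem 4 with $a=1$ and a sufficiently small $r$, and vary $b$. This gives $\mathrm P(g_n<x)\le C(x^\kappa+e^{-cn})$ for all $x>0$. Therefore,

$$\mathrm P(\hat M_b^*\in\mathcal M\text{ for all }b)\le\mathrm Ee^{-Bg_n}=\int_0^\infty\mathrm P(g_n<t/B)e^{-t}\,dt\le C(B^{-\kappa}+e^{-cn}). \tag{S.15}$$

Mossel et al. (2006) used reverse hypercontractivity in this way to bound agreement probabilities.

Fix an ordering of the covariates, and classify wrong models by their first misclassified covariate. By A2, each class has probability at most $1/2$. Let $F$ be the event that all $B$ models are wrong and belong to the same class. The merging fact shows that $\mathrm P(F)$ is at most three times the bound in (S.15).

Now choose the ordering uniformly and independently of everything else, as in min-wise hashing (Broder (1997)). Let $V$ count the covariates misclassified in every resample. Coverage fails exactly when $V\ge1$. The number misclassified in at least one resample is $V+W$. The event $F$ occurs whenever the first of these $V+W$ covariates is among the $V$. On $\{V\ge1,\,W\le w\}$, this has conditional probability

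$$\frac V{V+W}\ge\frac1{w+1}.$$

Hence $\mathrm P(V\ge1,\,W\le w)\le(w+1)\mathrm P(F)$, which proves (3.4). ∎

### S7. Proof of Theorem 2

*A normal means calculation.* Put $u=(1+\eta)/\sqrt\rho$ and $v=(1-\eta)\sqrt\rho$. Choose $\eta>0$ small enough that

$$\frac{u^2-1}{(u-v)^2}>K. \tag{S.16}$$

This is possible because the ratio tends to $1/(1-\rho)$ as $\eta\downarrow0$, including when $\rho=1$.

Let $p=2q$, $s=\sqrt{2\log q}$, and $\tau=2us$. Let $\theta^0$ have its first $q$ coordinates equal to $\tau+us$ and the rest zero. For $1\le i\le q$, let $\theta^i=\theta^0-vs\,e_i$.

Observe a $N(\theta,I)$ vector, and select the coordinates exceeding $\tau$ in absolute value. By Gaussian tail estimates, as $q\to\infty$, the negative log error probabilities under $\theta^0$ and $\theta^i$ are, respectively,

$$L_0\sim(u^2-1)\log q,\qquad L_1\sim(u-v)^2\log q. \tag{S.17}$$

False inclusions contribute only $q^{1-4u^2+o(1)}$ to the error probability.

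Next, a shift of size $\delta\le(1-\eta/2)s$ in a uniformly chosen coordinate is undetectable. This is classical (Ingster and Suslina (2003)), and we recall the proof. The likelihood ratio is $q^{-1}\sum_i\exp(\delta\xi_i-\delta^2/2)$, with independent standard normal $\xi_i$. Restrict each term to $\{\xi_i\le s\}$. The resulting mean is $\Phi(s-\delta)\to1$, and the variance is at most

$$q^{-1}e^{\delta^2}\Phi(s-2\delta)\le\max\{e^{-s^2/4},e^{-(s-\delta)^2}\}\to0.$$

Hence the total variation distance tends to zero.

*Marginal screening.* Take $q=\lceil e^{\ell_n}\rceil$. Generate each row by $y\sim N(0,1)$ and $x_j=\theta_jy/\sqrt m+\xi_j$, with independent standard normal $\xi_j$. The regression coefficient of $y$ on $x$ is proportional to $\theta$, so $M_{\rm opt}=\{1,\dots,q\}$.

On $m$ rows, select $j$ if $|x_j^Ty|/\|y\|>\tau$. Given $y$, the signed statistics are independent $N(\theta_j\|y\|/\sqrt m,1)$ variables. For fixed $\epsilon>0$, the ratio $\|y\|/\sqrt m$ is within $\epsilon$ of one, except with probability $2e^{-c_\epsilon m}$. Since $\log q=o(n)$, this exception is negligible and (S.17) holds.

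On all $n$ rows, the same statistics are sufficient given $y$, whose law does not depend on $\theta$. The shift now has size $vs\|y\|/\sqrt m=\{1-\eta+o_{\rm P}(1)\}s$. Thus the law under $\theta^0$ and the average law under $\theta^1,\dots,\theta^q$ have vanishing total variation distance.

By (S.16) and (S.17), the intervals $[L_0,KL_0]$ and $[L_1,KL_1]$ are eventually disjoint. The probability of the first under $\theta^0$, plus the average probability of the second under the $\theta^i$, is therefore at most $1+o(1)$. This proves (3.3).

*The lasso.* Let $x\sim N(0,I_p)$ and $y=x^T\theta/\sqrt m+\varepsilon$, with independent standard normal $\varepsilon$. On $m$ rows, minimize

$$\tfrac12\|y-X\beta\|^2+\tau\sqrt m\,\|\beta\|_1.$$

First fix $q$ and let $n\to\infty$. The pair $(X^TX/m,\,X^Ty/\sqrt m)$ converges in law to $(I,\zeta)$, where $\zeta\sim N(\theta,I)$. By the optimality conditions, the selected set is locally constant at $(I,\zeta)$ unless some $|\zeta_j|=\tau$. The error probabilities thus converge to those of the normal means rule.

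On all $n$ rows, given the design, the sufficient statistic $X^Ty/\sqrt n$ is $N(\sqrt{n/m}\,G\theta,G)$, where $G=X^TX/n\to I$. By Scheffé's lemma and dominated convergence, the total variation distance converges to that for a shift of size $(1-\eta)s$.

Finally, let $q=q_n\to\infty$ sufficiently slowly. Then (S.17) holds and the total variation distance vanishes. The preceding argument gives (3.3), with $\ell_n=\log q_n$. ∎
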